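# A Short Proof that Read-Once Formulas over Symmetric Gates are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A formula is read-once if no variable labels two of its leaves. Bshouty, Hancock, and Hellerstein proved that read-once formulas with arbitrary symmetric gates can be identified exactly from membership and equivalence queries, in $O(n^6)$ time and with at most $n^3$ equivalence queries [BHH95]. We give a short, self-contained proof with the same bounds. Its main step concerns an assignment at which at least two variables, but not all, are sensitive. From any such assignment, membership queries alone produce either a subformula or the whole formula. We also reprove their theorem on adding gates of constant fan-in to a basis. This gives learnability over the constant fan-in basis and over its union with the symmetric basis.

## 1 Introduction

A read-once formula is a tree of gates whose leaves carry distinct variables. In Angluin's model of exact identification [A88], a learner may ask for the value of an unknown formula at an assignment. It may also propose a formula, and it receives a counterexample if the proposal is wrong. Angluin, Hellerstein, and Karpinski showed that polynomial time suffices for read-once formulas over AND, OR, and NOT [AHK93]. Later work added threshold gates [BHHK94] and certain modular gates [HH91].

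Bshouty, Hancock, and Hellerstein then allowed all symmetric gates. Their main theorem [BHH95, Theorem 39] identifies these formulas with $O(n^6)$ time and membership queries and at most $n^3$ equivalence queries. They also showed that all gates of constant fan-in can be added to a learnable basis, under mild conditions. Subsequent work on constant fan-in has used their algorithm as a subroutine [CV10] and has studied the related problem of checking a given formula [C12]. We know of no other proof for the symmetric basis.

Here we prove the main theorem with the same bounds, and with all hypotheses in the target class. We keep the plan of [BHH95], which is to propose conjunctions of consensus (all-equal) gates until one is correct or a subformula is exposed. Carrying out that plan takes sixteen lemmas in [BHH95], in addition to the general reductions. Three arguments replace most of them.

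1. *A subformula is found by one substitution rule* (Lemma 4). If a projection shows that $z$ lies outside the smallest subformula containing $x$ and $y$, then any other variable of that subformula can replace $x$ or $y$ in the projection. Closing under this rule gives a subformula. The classification of four- and five-variable projections in [BHH95, Lemma 37], and its restarts, are not needed.

2. *One test handles every mixed assignment* (Lemma 5), meaning one at which at least two variables, but not all, are sensitive. The test either starts the substitution rule or shows that the formula is a single gate and reveals its signs. It replaces both the separate learner for one gate and the routine for prime projections.

3. *The assignments from which hypotheses are built have a fixed structure* (Lemma 7). Each is obtained from the first by flipping some members of one family of disjoint sets. This replaces the four invariants of [BHH95, Section 6.3.2] and the lemmas that maintain and use them.

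The other ingredients are borrowed, and we include their proofs. Lemma 1 combines standard reductions from [AHK93, BHHK94, BHH95]. Lemma 3 is the walk of [BHH95, Lemmas 36 and 38]. Our peaks are the s-assignments of that paper, and our treatment of a counterexample adapts its routine *ANDCPart*. The connectivity argument in Lemma 4 is familiar from tree reconstruction [ASSU81].

Section 2 fixes notation, and Section 3 reduces learning to finding one subformula. Section 4 proves the main theorem. Section 5, which is not needed for that theorem, treats gates of constant fan-in.

## 2 Definitions and Preliminaries

### 2.1 Read-once formulas

We write $\mathrm{ROF}(B)$ for the read-once formulas with gates from the basis $B$, and for the functions they compute. The basis SYM consists of all symmetric functions, including NOT. A *projection* of a function is obtained by fixing some of its variables. A basis is *projection closed* if it contains the nonconstant projections of its members, as SYM does.

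Let $f$ depend on all of its $n$ variables. For the analysis we fix one read-once formula for $f$, which the learner does not know. We eliminate constants and merge each negation into the node below it. The leaves are then literals, and each gate has at least two inputs and depends on all of them. Symmetric gates remain symmetric.

An *input* of a gate is a subformula that feeds it. The lowest common ancestor of a set of variables is denoted by lca. Variables *meet at* a gate if they lie in pairwise different inputs of that gate.

A *cluster* is the set of variables beneath a node. A set $M$ is a *module* of $f$ if $f$ depends on the variables in $M$ only through one boolean function of them. Every cluster is a module. A cluster or module is *proper* if it contains at least two variables but not all of them.

### 2.2 Assignments and cubes

For an assignment $a$ and a set $X$ of variables, $a^X$ is $a$ with the variables in $X$ flipped. We use the abbreviations $a^x$ and $a^{xy}$, and call $a^x$ a *neighbor* of $a$. The set of variables on which $a$ and $c$ differ is $\Delta(a,c)$.

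The variable $x$ is *sensitive* at $a$ if $f(a^x)\ne f(a)$. In that case $a$ is a *justifying assignment* for $x$, and flipping $x$ changes every node on the path from $x$ to the root.

The *cube* $(a,W)$ is the projection that leaves the variables in $W$ free and fixes the others as in $a$. It is *full* if it depends on every variable in $W$. A *face* of a cube is obtained by fixing one more variable. A variable $w\notin W$ *affects* the cube if $(a,W)$ and $(a^w,W)$ are different functions.

### 2.3 Identification with queries

A *membership query* returns $f(a)$ for a chosen $a$. An *equivalence query* proposes a formula $h$ from the target class. It returns "yes" if $h\equiv f$, and otherwise an assignment on which $h$ and $f$ differ. A class is *identifiable* if an algorithm using these queries always finds a formula equivalent to the target.

We measure time as in [BHH95]. An oracle call takes unit time once the query is written, and a query formed by changing a few bits of the preceding one costs only those changes. A bound on time is thus also a bound on membership queries.

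## 3 A General Reduction

A *splitter* for a class is given a target from the class on $n\ge3$ variables, together with a justifying assignment $b_x$ for every variable $x$. It makes queries until it finds either a formula for the target or a proper module.

**Lemma 1** *Let $B$ be projection closed. If $\mathrm{ROF}(B)$ has a polynomial time splitter, then it is identifiable in polynomial time. If the splitter takes $O(n^4)$ time and receives at most $n$ counterexamples, then identification takes $O(n^6)$ time and at most $n^3$ equivalence queries.*

**Proof:** Functions of at most two variables are learned from their truth tables, so let $n\ge3$. Suppose first that every variable has a known justifying assignment. We maintain $f$ as a read-once composition of *pieces*, initially $f$ alone, and run a splitter on each piece with at least three variables.

Suppose the splitter for a piece $g$ returns a module $M$. Choose $x\in M$ with justifying assignment $a$. Let $p$ be the cube of $g$ at $a$ on $M$, complemented if necessary so that it agrees with $x$ at $a$ and $a^x$. Let $q$ be the cube of $g$ at $a$ on $x$ and the variables outside $M$. Then $g$ is $q$ with $p$ substituted for $x$, and we replace $g$ by these two pieces.

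Both pieces are in the class, since the complement is needed only when $\neg x$ is a projection of $g$. A membership query to either takes one query to $f$. Evaluating the composition at the justifying assignments of $g$ supplies justifying assignments for $p$ and $q$. Each of $p,q$ has at least two variables, and together they have one more than $g$. By induction, at most $n-2$ splitters are ever started.

When every piece has a proposed or final formula, we propose their composition. Given a counterexample, we evaluate the true pieces on it from the bottom up, using membership queries. Some proposal must be wrong on the assignment that its piece receives. We pass that assignment to its splitter. This costs $O(n^2)$ time per equivalence query.

Now drop the assumption. Keep a set $R$ of variables, initially empty, and a setting of the others, such that we know a justifying assignment for every variable of the resulting projection. Run the procedure above on that projection, submitting its proposals to the oracle for $f$. For a counterexample $c$, let $c'$ be $c$ with the variables outside $R$ reset to their fixed values.

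If $f(c')=f(c)$, we have a counterexample for the projection. Otherwise, flip single variables of $c$ toward $c'$ for as long as this can be done without changing $f(c)$. The set $\Delta(c,c')$ is then nonempty, and all its members are sensitive at $c$. Add them to $R$ and start again. The earlier justifying assignments remain valid.

There are at most $n+1$ such phases. Under the stated bounds, each takes $O(n^5)$ time and at most $n(n-2)+1=(n-1)^2$ equivalence queries. Finally, $(n+1)(n-1)^2\le n^3$. □

## 4 Learning Read-Once Formulas over the Symmetric Basis

In this section we construct a splitter for $\mathrm{ROF}(\mathrm{SYM})$. Thus $f$ has $n\ge3$ variables, each with a known justifying assignment $b_x$.

Call an input of a gate *pivotal* at an assignment if changing its value alone would change the gate. We use symmetry in the following form.

> **(S)** Exchanging the values of two inputs does not change a gate. In particular, two inputs with equal values are either both pivotal or both not.

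### 4.1 Using three variables to find a cluster

Variables $x$ and $y$ are *interchangeable* in a function if it is invariant under exchanging $x$ with $y$, or under exchanging $x$ with $\neg y$. A cube on three variables *isolates* one of them if the cube is full and that variable is interchangeable with neither of the others. This can be read from the eight values of the cube.

**Lemma 2** *Consider a full cube on $\{x,y,z\}$.*

1. *If it isolates $z$, then $z$ is not beneath $\mathrm{lca}(x,y)$.*
2. *If it isolates no variable, then it is a symmetric function of three literals. If, in addition, exactly two of its variables are sensitive at some point of the cube, then $x,y,z$ meet at a gate.*

**Proof:** Fixing the other variables leaves a formula on three literals with symmetric gates. Sibling leaves of this formula are interchangeable. If $z$ is beneath $\mathrm{lca}(x,y)$, it is a sibling of $x$ or $y$. This proves (1).

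Some two leaves are siblings. If the third is interchangeable with one of them, the two exchanges generate all permutations of three suitably chosen literals. Let $\alpha_i$ be the value of the cube when $i$ of these literals are 1.

If the variables do not meet at a gate, two of them form a module of the cube. Fixing the third gives the vectors $(\alpha_0,\alpha_1,\alpha_2)$ and $(\alpha_1,\alpha_2,\alpha_3)$. These must be equal or complementary, unless one is constant. Hence the cube is constant, is parity or its complement, or is constant except at one point. In each case every point has 0, 1, or 3 sensitive variables. □

**Lemma 3** *Given a full cube $(a,W)$ with $1\le|W|\le3$ and a variable $w\notin W$, we can reach in $O(n^2)$ time an assignment at which $w$ affects the cube. We do so by single flips outside $W$, none of which changes the cube as a function.*

**Proof:** Let $H$ be the largest subformula that contains $w$ and no variable of $W$. We first show that changing the value of $H$ changes the cube. The parent of $H$ has another input containing some $x\in W$. Take a point of the cube at which $x$ is sensitive, and set $x$ so that its input has the same value as $H$. By (S), changing $H$ there changes $f$.

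Suppose that $w$ does not affect the cube at the current assignment $a$. Then flipping $w$ does not change $H$. Let $G$ be the lowest ancestor of $w$ that it does not change, so that $G$ lies in $H$.

The input of $G$ containing $w$ is pivotal at $b_w$ but not at $a$. Some other input of $G$ therefore contains a variable $u\in\Delta(a,b_w)$. Flip $w$, if necessary, to give these two inputs the same value. This leaves $G$ unchanged. By (S) neither input is now pivotal, so flipping $u$ also leaves $G$ unchanged.

Thus, for some $u\in\Delta(a,b_w)$ outside $W\cup\{w\}$, either $a^u$ or $a^{wu}$ gives the same cube as $a$. Find any such move by trying the $O(n)$ candidates, and make it. Each move shrinks $\Delta(a,b_w)\setminus\{w\}$, so there are at most $n$ moves. □

**Lemma 4** *Given a cube that isolates a variable, we can find a proper cluster in $O(n^4)$ time.*

**Proof:** Let the cube be on $\{x,y,z\}$ and isolate $z$. We grow a set $K$, initially $\{x,y\}$, and a connected graph on $K$. With each edge $uv$ we store a cube on $\{u,v,z\}$ that isolates $z$.

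For each edge $uv$ and each $w\notin K\cup\{z\}$, make the following trial. Use Lemma 3 to make $w$ affect the stored cube, and then free $w$ to obtain a cube on $\{u,v,w,z\}$. Inspect the four faces obtained by fixing $u$ or $v$. If one of them isolates $z$, add $w$ to $K$ and store that face as a new edge. There are fewer than $n$ edges, and hence fewer than $n^2$ trials.

We claim that the trial succeeds whenever $w$ is beneath $G=\mathrm{lca}(u,v)$. Recall that $z$ is not beneath $G$.

- If $w$ lies in the same input of $G$ as one of $u,v$, say $u$, fix $u$ so that this input depends on $w$. This is possible because $w$ affects the cube.
- If $w$ lies in a third input, fix $u$ so that its input takes the value that $w$'s input had before $w$ was freed.

In both cases the face is the stored function with a literal of $w$ in place of $u$; in the second case this is by (S). So the face isolates $z$.

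When all trials are finished, let $G=\mathrm{lca}(K)$. Since the graph is connected, some edge $uv$ joins different inputs of $G$, and so $G=\mathrm{lca}(u,v)$. By Lemma 2, $z$ is not beneath $G$. By the claim, every variable beneath $G$ is in $K$. Thus $K$ is a proper cluster. □

### 4.2 Mixed assignments

An assignment is *mixed* if at least two variables are sensitive at it and at least one is not.

**Lemma 5** *Given a mixed assignment, we can find a proper cluster or a formula for $f$ in $O(n^4)$ time, using only membership queries.*

**Proof:** To *test* a mixed assignment $a$, inspect every cube $(a,\{x,y,z\})$ in which $x$ and $y$ are sensitive at $a$ and $z$ is not. If one of these cubes isolates a variable, finish by Lemma 4.

If one of them does not depend on $z$, apply Lemma 3 to $(a,\{x\})$ and $z$. Let $u$ be the last variable flipped, whose flip makes $z$ affect the cube. At the final assignment, the cube on $\{x,z,u\}$ depends only on $x$ for one value of $u$, and depends on $z$ for the other. It is therefore full, and it is not a symmetric function of literals. By Lemma 2 it isolates a variable, and again we finish by Lemma 4.

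Otherwise $a$ *passes* the test. By Lemma 2, each inspected triple then meets at a gate. Fix a sensitive $x$. We have $\mathrm{lca}(x,y)=\mathrm{lca}(x,z)$ for every other sensitive $y$ and every insensitive $z$. So all other variables have the same lca with $x$. It follows that *every variable sensitive at a passing assignment is a leaf attached to the root*.

Suppose the given assignment $a$ passes. Fix sensitive variables $x,y$, and let $Z$ be the set of insensitive variables. For $z\in Z$, the cube on $\{x,y,z\}$ is full, so flipping $z$ changes its input of the root. That input is not pivotal, so by (S) its value is opposite to that of every sensitive leaf.

Going from $a$ to $a^{xz}$ therefore exchanges the values of two inputs of the root. Afterward $y$ and $z$ are sensitive and $x$ is not. Test each of the mixed assignments $a^{xz}$, for $z\in Z$.

If they all pass, every variable is attached to the root, and $f$ is a single gate. All its leaves have the same value at $a^Z$. Hence $f(c)$ depends only on $|\Delta(a^Z,c)|$, and $n+1$ queries determine the gate.

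We have made at most $n$ tests of $O(n^3)$ cubes each, and used Lemma 4 at most once. □

### 4.3 Corners and peaks

An assignment $a$ is a *corner* if $f(a^x)=f(a^y)=f(a^{xy})\ne f(a)$ for some two variables $x,y$. It is a *peak* if this holds for every two variables.

**Lemma 6** *A corner is a peak unless it or one of its neighbors is mixed.*

**Proof:** Let $a$ be a corner for $x,y$, and suppose that neither $a$ nor any neighbor is mixed. Since $x$ and $y$ are sensitive at $a$, all variables are. At $a^x$, the variable $x$ is sensitive and $y$ is not, so only $x$ is sensitive.

For $u\ne x$ this gives $f(a^{xu})=f(a^x)=f(a^u)$. So at $a^u$ the variable $u$ is sensitive and $x$ is not, and therefore only $u$ is sensitive. Hence $f(a^{uv})=f(a^u)\ne f(a)$ for all distinct $u,v$. □

**Lemma 7** *For every peak $a$ there are disjoint sets $C_1,\dots,C_r$, each of at least two variables, with the following properties.*

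1. *If $\Delta(a,c)$ is a union of some of the $C_i$, then $f(c)=f(a)$.*
2. *If $c$ is a peak and $f(c)=f(a)$, then $\Delta(a,c)$ is such a union.*

**Proof:** Call a gate *steady* if it has the same value at $a$ and at the complement of $a$. Let the $C_i$ be the clusters of those steady gates that have no steady gate below them. These sets are disjoint. Flipping one of them preserves the value of its gate, which proves (1).

At a peak, all inputs of any gate have the same value. Otherwise, flipping one variable in each of two unequal inputs would exchange their values and preserve $f$. So between peaks $a$ and $c$, either all inputs of a gate change or none does. In particular, if a node changes, then every node below it changes.

Suppose that $f(c)=f(a)$, and let $x\in\Delta(a,c)$. Let $G$ be the lowest ancestor of $x$ that does not change. Every node strictly below $G$ changes, including all its leaves. So $G$ is steady and no gate below it is. Its cluster is a set $C_i$ with $x\in C_i\subseteq\Delta(a,c)$, which proves (2). □

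### 4.4 The main theorem

The splitter appears in Figure 1. To *check* a corner means to look for a mixed assignment among the corner and its neighbors, and to finish by Lemma 5 if there is one. By Lemma 6, the routine continues past a check only if the corner is a peak. The routine also stops if a proposal is accepted.

> *Symmetric-Split*
>
> 1. Propose the parity of all variables or its complement, whichever agrees with $f$ at the all-zero assignment. Use the counterexample to find a corner $a$, and check $a$.
> 2. Set $\mathcal D=\emptyset$, and repeat the following steps.
>
>    (a) Divide the variables occurring in members of $\mathcal D$ into *blocks*. Two variables share a block when they belong to the same members of $\mathcal D$. Propose the function $h$ for which $h(c)=f(a)$ exactly when $\Delta(a,c)$ is a union of blocks (possibly of none).
>
>    (b) Let $c$ be the counterexample. While some $X\subseteq\Delta(a,c)$ of size one or two has $f(c^X)=f(c)$, replace $c$ by $c^X$.
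>
>    (c) Check $c$, and add $\Delta(a,c)$ to $\mathcal D$.

Figure 1: Subroutine *Symmetric-Split*

**Theorem 8** *Read-once formulas on $n$ variables over the basis of all symmetric functions are identifiable with $O(n^6)$ time, $O(n^6)$ membership queries, and at most $n^3$ equivalence queries.*

**Proof:** We show that *Symmetric-Split* meets the conditions of Lemma 1.

In step 1, walk by single flips from the all-zero assignment to the counterexample. Parity changes at every step, so at some step $f$ does not. This gives an assignment at which some variable $y$ is insensitive. Walk from there to $b_y$. At some step, flipping a variable $u\neq y$ makes $y$ sensitive. The cube on $\{u,y\}$ at that step has three equal values, and its fourth point is a corner.

The proposals of step 2 are in the class. Take the literals that are true at $a$, and apply a consensus gate to those of each block. Then $h$ is the AND, or the NAND, of these gates and the remaining literals.

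Let $C_1,\dots,C_r$ be the sets of Lemma 7 for the peak $a$. We show by induction that every member of $\mathcal D$ is a union of some of them. If this holds, then every block is such a union, so $h(c)=f(a)$ implies $f(c)=f(a)$. A counterexample $c$ must therefore have $f(c)=f(a)$, with $\Delta(a,c)$ not a union of blocks. In particular, $c\ne a$.

No other assignment within distance two of a peak has the same value as the peak. So step 2(b) cannot bring $c$ within distance two of $a$. When that step ends, any two variables of $\Delta(a,c)$ show that $c$ is a corner. If the routine continues past the check, $c$ is a peak. Step 2(b) then made no move, since it cannot move onto a peak. By Lemma 7, $\Delta(a,c)$ is a union of some of the $C_i$, which completes the induction.

The set added to $\mathcal D$ is not a union of the old blocks, so the number of blocks increases. There are at most $\lfloor n/2\rfloor$ blocks. The routine therefore receives at most $\lfloor n/2\rfloor+2\le n$ counterexamples. Each is processed in $O(n^3)$ time, apart from at most one use of Lemma 5. The total time is $O(n^4)$, and Lemma 1 gives the theorem. □

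## 5 Adding Gates of Constant Fan-in

Fix a constant $k$. Let $B_k$ be the basis of all functions of at most $k$ inputs, and let $M_k$ consist of the monotone ones. A basis *absorbs negation* if every read-once formula over it and NOT can be rewritten with negations only at the leaves.

A function of at least three variables is *prime* if it depends on all of them and has no proper module. The variables of a prime cube meet at a gate, since otherwise some subformula would give a proper module of the cube. The cube is then a projection of that gate, up to negations. A *transversal* of a gate consists of one variable from each of its inputs. A full cube on a transversal computes the function of the gate, up to negations.

### 5.1 Finding the inputs of a prime gate

The next two lemmas hold over every basis, given a justifying assignment $b_x$ for each variable. The first, with its proof, is [BHH95, Lemma 10]. The second replaces the search over tuples in [BHH95, Lemma 11] by a single pass.

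**Lemma 9** *In polynomial time we can list full cubes of at most $k$ variables so that every gate of fan-in at most $k$ has a listed cube on one of its transversals.*

**Proof:** Start with the cubes $(b_x,\{x\})$, and keep at most one cube for each set of variables. For each listed $(a,W)$ with $|W|<k$ and each $w\notin W$, go once through the variables $u$ of $\Delta(a,b_w)\setminus(W\cup\{w\})$, and finally take $u=w$. If $u$ affects the current cube, list the cube obtained by freeing $u$. Otherwise flip $u$.

Suppose that the variables of $W$ lie in distinct inputs of $G$, and that $w$ lies in an input they miss. If the pass lists no extension by a variable of a missed input before it reaches $w$, then all missed inputs are set as in $b_w$, except possibly for $w$ itself. The variables of $W$ can give the other inputs their values under $b_w$, so $w$ affects the cube. In either case $W$ is extended into a new input of $G$. The lemma follows by induction. □

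**Lemma 10** *Given a prime cube $(a,W)$ on a transversal of a gate $G$, we can find the cluster of each input of $G$ in polynomial time.*

**Proof:** Fix $x\in W$, let $C$ be the cluster of its input, and put $P=W\setminus\{x\}$. Write $\phi(q)$ for the function of the cube $(q,P)$, and let $\Phi=\{\phi(a),\phi(a^x)\}$.

Say that $u\notin P$ *toggles* at $q$ if $\{\phi(q),\phi(q^u)\}=\Phi$. In that case $(q,P\cup\{u\})$ is the given prime function with a literal of $u$ in place of $x$. Its variables meet at a gate, which is $G$ because $|P|\ge2$. Hence $u\in C$.

To decide whether a variable $w\notin W$ is in $C$, maintain assignments $q,r$ that agree outside $C$ and satisfy $\{\phi(q),\phi(r)\}=\Phi$. Start with $a$ and $a^x$. Since $C$ acts through one bit, a flip in $C$ at $q$ or $r$ either toggles or leaves $\phi$ unchanged. Process each $u\in\Delta(a,b_w)\setminus P$ once, as follows.

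- If $u$ toggles at $q$ or at $r$, replace $q$ by $q^u$. For the new $r$, take whichever of the old $q,r$ gives the other member of $\Phi$.
- If flipping $u$ changes neither $\phi(q)$ nor $\phi(r)$, flip it in both.
- Otherwise skip $u$.

No variable of $C$ is skipped, so at the end $q$ agrees with $b_w$ on $C$. Thus $w\in C$ exactly when $w$ toggles at $q$. □

### 5.2 The algorithm and theorem

The following is [BHH95, Theorem 18]. Our handling of binary gates follows the case division and the XOR test of that paper.

**Theorem 11** *Let $B$ be projection closed, and let $\mathrm{ROF}(B)$ be identifiable in polynomial time.*

1. *If $B$ contains NOT or absorbs negation, then $\mathrm{ROF}(B\cup B_k)$ is identifiable in polynomial time.*
2. *If $B$ is monotone, then $\mathrm{ROF}(B\cup M_k)$ is identifiable in polynomial time.*

**Proof:** By Lemma 1 it suffices to give a splitter. Let $\mathcal C$ be $\mathrm{ROF}(B\cup\{\mathrm{NOT}\})$ in case (1), and $\mathrm{ROF}(B)$ in case (2). Given justifying assignments, we can identify targets in $\mathcal C$. Indeed, if $\mathrm{NOT}\notin B$, then $B$ is monotone, and the justifying assignments show which leaves are negated. This settles $k=1$, so let $k\ge2$.

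Call a gate *new* if its function is not in $\mathcal C$. New gates have fan-in at most $k$. By decomposing them, we may assume that each is prime or binary. Whether a function of at most $k$ variables is prime, or is in $\mathcal C$, can be looked up in a fixed finite table.

Suppose the list of Lemma 9 contains a prime cube outside $\mathcal C$, and take a largest one. Its variables meet at a new prime gate $G$. The list also has a cube on a transversal of $G$, and that cube is prime and outside $\mathcal C$. By maximality, our cube is itself on a transversal. Lemma 10 now finds the clusters of the inputs of $G$. One of them, or their union, is a proper cluster, unless the cube is all of $f$. In either event we are done.

If there is no such cube, every new gate is binary. If $\mathcal C$ contains AND and OR, and in case (1) also XOR, then $f\in\mathcal C$ and we identify it. Two possibilities remain.

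*In case (1), $\mathcal C$ contains AND and OR but not XOR.* Count the complement of XOR as XOR. For each pair $x,y$, start at $b_x$ and go once through $\Delta(b_x,b_y)\setminus\{x,y\}$, making each flip that keeps $x$ sensitive. If $\mathrm{lca}(x,y)$ is an XOR gate, all flips in the input containing $y$ are made, so the final cube on $\{x,y\}$ is XOR. No other gate has an XOR projection. We thus learn the graph of pairs whose lca is an XOR gate.

If this graph has no edges, then $f\in\mathcal C$. Otherwise its nontrivial components are the clusters of the highest XOR gates, and we return one unless the graph is connected. If it is connected, $f$ is an XOR of subformulas whose clusters are the components of the complementary graph. One of these is proper, or else $f$ is parity or its complement.

*The class $\mathcal C$ lacks AND or OR.* In case (1), gates in $\mathcal C$ have no corners. By the argument for step 1 in Theorem 8, they are parities or their complements. In case (2), suppose that OR is missing; the other case is dual. In a gate from $\mathcal C$, raising one input to 1 cannot stop another from being pivotal, since that would give an OR projection. All inputs are therefore pivotal when all are 1, and the gate is AND.

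In both cases $f$ has a formula with binary gates only, and we run *Symmetric-Split*. Its parity proposal is allowed in case (1). In case (2) we omit the proposal, since any cube on two variables contains a counterexample to it. At a peak of a formula with binary gates, no gate is XOR and all inputs are pivotal. Each gate then keeps its value only if both of its inputs do. So the first proposal of step 2 is $f$ itself, an AND or OR of literals, and it too is allowed. □

Taking $B=\{\mathrm{NOT}\}$, and then $B=\mathrm{SYM}$ with Theorem 8, gives [BHH95, Theorem 12 and Corollary 19].

**Corollary 12** *For every constant $k$, the classes $\mathrm{ROF}(B_k)$ and $\mathrm{ROF}(\mathrm{SYM}\cup B_k)$ are identifiable in polynomial time with membership and equivalence queries.*

## 6 Conclusions

The proof shows what equivalence queries contribute over the symmetric basis. They supply justifying assignments, and they lead to a mixed assignment unless a parity or consensus hypothesis succeeds first. From a mixed assignment, membership queries suffice to split the formula or identify it.

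We have not optimized the polynomial bounds in Section 5. Our arguments also do not settle the question, raised in [BHH95], of whether $\mathrm{ROF}(B)$ is identifiable in polynomial time whenever $B$ is. Lemmas 3 and 4 both exchange inputs of a gate, so a general basis would need a different idea.
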